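# A very simple combinatorial ½-approximation algorithm for the maximum directed cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halperin and Zwick obtained a combinatorial $\frac12$-approximation algorithm for the maximum directed cut problem. We prove their theorem with a three-step linear time algorithm. Each vertex gets a counter, initially its outdegree minus its indegree. The arcs are read once, and when the two counters of an arc have the same sign, both move one step towards zero. The final signs give the cut, with fair coins deciding the zeros. The analysis consists of evaluating one linear identity at two points. It uses no linear programming, matching theory or submodularity. The algorithm can be made deterministic, still in linear time, and extends to MAX 2-AND with nonnegative weights.

## 1 Introduction

In the MAX DI-CUT problem we are given a directed graph $G=(V,A)$ with $n$ vertices and $m$ arcs. We seek a set $S\subseteq V$ that maximizes the number of arcs $(u,v)$ with $u\in S$ and $v\notin S$. The problem is NP-hard. A uniformly random set gives a performance ratio of $\frac14$, and semidefinite programming gives $0.874$ (Lewin, Livnat and Zwick [LLZ02]).

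Our subject is the ratio $\frac12$, and how little is needed to reach it. Trevisan [Tre98] reached it by rounding a linear program. The main theorem of Halperin and Zwick [HZ01, Theorem 5.7] states that a combinatorial algorithm reaches it, in expectation, in $O(n^{3/2}m)$ time. They turn the linear program into a fractional independent set problem on the line graph, and find a half-integral optimum by maximum bipartite matching.

The simplest earlier proof that we know of uses the randomized double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz [BFNS15]. That algorithm handles every nonnegative submodular function, and runs in linear time on directed cuts. It was derandomized in polynomial time by Buchbinder and Feldman [BF18], and it underlies recent distributed and streaming algorithms for MAX DI-CUT [CLS17, SSSV25, ABFS25]. It maintains two nested sets and places each vertex with a probability computed from two marginal gains. Its analysis follows a third set, a hybrid of the optimum and the choices made so far. At each step the expected loss of the hybrid is bounded by half the expected gain of the other two sets, and these bounds are telescoped.

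Another line of work looks only at the imbalance between the outdegree and the indegree of each vertex. It gives ratios of $\frac25$ (Guruswami, Velingker and Velusamy [GVV17]), $\frac49$ (Chou, Golovnev and Velusamy [CGV20]) and $0.483$ (Feige and Jozeph [FJ15]). Feige and Jozeph also show that $\frac12$ cannot be reached by placing each vertex independently according to the fraction of its arcs that are outgoing.

We show that one greedy pass over the imbalances closes this gap. The resulting algorithm runs in $O(n+m)$ time, so it proves the theorem of [HZ01] in full. Linear time was already known from [BFNS15]; our contribution is the simpler algorithm and proof, which are new as far as we know. There is no hybrid solution, no adaptive random choice and no telescoping sum.

Several ingredients are borrowed. Fixing some vertices and tossing fair coins for the rest is the rounding of [HZ01]. Our upper bound on the optimum refines the imbalance bound of [GVV17]. It bounds the contribution of each arc by a linear function, as in the roof duality of Hammer, Hansen and Simeone [HHS84]. The greedy pass resembles the vertex cover algorithm of Bar-Yehuda and Even [BE81]. No result of these papers is used in our proofs.

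## 2 Preliminaries

Loops belong to no cut, so we delete them. Parallel and antiparallel arcs are allowed. We write $d_{out}(v)$ and $d_{in}(v)$ for the outdegree and indegree of $v$. The number of arcs from $S$ to $\bar S=V-S$ is $cut(S)$, and its maximum over all $S$ is $opt$. The sign of a number is $1$, $0$ or $-1$. As in [HZ01], $\mathrm{RAND}(X,\frac12)$ is a subset of $X$ chosen by an independent fair coin for each element.

## 3 A very simple ½-approximation algorithm

The algorithm, called CANCEL, appears in Figure 1.

> **ALGORITHM CANCEL:**
>
> **Input:** A directed graph $G=(V,A)$.
> **Output:** A directed cut of expected size at least $\frac12\,opt$.
>
> 1. Let $r(v)\leftarrow d_{out}(v)-d_{in}(v)$ for every $v\in V$.
> 2. For each arc $(u,v)$, in any order:
>    - if $r(u)$ and $r(v)$ are both positive, subtract $1$ from both;
>    - if they are both negative, add $1$ to both.
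> 3. Output $(S,\bar S)$, where $S=\{v\mid r(v)>0\}\cup \mathrm{RAND}(\{v\mid r(v)=0\},\frac12)$.

*Figure 1: A linear time ½-approximation algorithm for MAX DI-CUT.*

**Theorem 3.1** *Algorithm* CANCEL *runs in $O(n+m)$ time, and its output satisfies $E[cut(S)]\ge\frac12\,opt$.*

**Proof:** The running time is clear. Let $r(v)$ denote the final value of the counter of $v$, let $x_v$ be its sign, and let $R=\sum_v|r(v)|$. For an arc $e=(u,v)$, let $s_e\in\{1,0,-1\}$ be the amount subtracted from its two counters when it was read. For $y\in\mathbb R^V$ define

$$\ell_e(y)=1+y_u-y_v-s_e(y_u+y_v).$$

Collecting the coefficient of each $y_v$ gives

$$\sum_{e\in A}\ell_e(y)=m+\sum_{v\in V}r(v)\,y_v. \tag{3.1}$$

First, let $y$ be $\frac12$ on the source side of an optimal cut and $-\frac12$ on the other side. Depending on $s_e$, the value $\ell_e(y)$ is $1-2y_v$, or $1+y_u-y_v$, or $1+2y_u$. Each of these is nonnegative, and equals $2$ if $e$ is in the optimal cut. So (3.1) gives

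$$2\,opt\le m+\tfrac12R. \tag{3.2}$$

Next, take $y=x$. Each vertex $v$ joins $S$ independently with probability $\frac12(1+x_v)$, so

$$4\Pr[e\text{ is cut}]=(1+x_u)(1-x_v)=\ell_e(x)+\big[\,s_ex_u+s_ex_v-x_ux_v\,\big].$$

A counter that reaches zero stays there, so a counter that ends nonzero has had the same sign throughout. Hence $s_ex_u\ge0$ and $s_ex_v\ge0$. The bracket could therefore be negative only if $x_u=x_v\ne0$. But then both counters had this sign when $e$ was read, so $s_e=x_u=x_v$ and the bracket equals $1$. Thus the bracket is never negative, and (3.1) gives

$$4\,E[cut(S)]\ge m+R. \tag{3.3}$$

By (3.2), the right-hand side is at least $2\,opt$. ∎

This completes the proof of the theorem of Halperin and Zwick. The coins can be removed by the standard method of conditional expectations.

**Theorem 3.2** *A directed cut of size at least $\frac14(m+R)\ge\frac12\,opt$ can be found deterministically in $O(n+m)$ time.*

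**Proof:** By (3.3), the function $F(x)=\sum_{(u,v)\in A}(1+x_u)(1-x_v)$ is at least $m+R$ at the sign vector $x$. As there are no loops, $F$ is affine in each coordinate. We can thus replace the zero coordinates one at a time, each by the better of $1$ and $-1$, without decreasing $F$. Each choice requires inspecting only the arcs at that vertex. At the end, $F(x)=4\,cut(\{v\mid x_v=1\})$. ∎

## 4 Further results

Nothing in this section is needed for the main theorem. The algorithm of [HZ01] attains half the value $z^*$ of the linear programming relaxation, which can be written as

$$z^*=\max_{p\in[0,1]^V}\ \sum_{(u,v)\in A}\min\{p_u,\,1-p_v\}\ \ge\ opt.$$

Algorithm CANCEL does so too, without solving the relaxation.

**Theorem 4.1** *The expected size of the cut found by* CANCEL*, and the size of the cut of Theorem 3.2, are at least $\max\{\frac12z^*,\,z^*-\frac14m\}$.*

**Proof:** Take an optimal $p$ and put $y_v=p_v-\frac12$. Then

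$$\ell_e(y)=(1-s_e)\,p_u+(1+s_e)(1-p_v)\ge2\min\{p_u,1-p_v\}.$$

Since $|y_v|\le\frac12$, identity (3.1) gives $2z^*\le m+\frac12R$. Hence $\frac14(m+R)$ is at least $\frac12z^*$ and at least $z^*-\frac14m$. ∎

The argument also allows weights and negations. An instance of MAX 2-AND has $n$ Boolean variables and $m$ clauses $c=a\wedge b$. Here $a$ and $b$ are literals of distinct variables, and $c$ has a weight $w_c\ge0$. The goal is to maximize the weight of the satisfied clauses. Weighted MAX DI-CUT is the case in which every clause has the form $u\wedge\bar v$. In general the objective is not submodular, so the guarantee of [BFNS15] does not apply to it.

**Theorem 4.2** *MAX 2-AND with nonnegative weights has a deterministic $\frac12$-approximation algorithm that uses $O(n+m)$ arithmetic operations and comparisons.*

**Proof:** For a literal $a$, initialize $r(a)$ to the weight of the clauses containing $a$ minus the weight of those containing $\bar a$. We store one counter per variable, so that $r(\bar a)=-r(a)$ at all times. Read each clause $c$ once. If one of its literals has a positive counter and the other a negative one, name them so that $r(a)>0>r(b)$. Subtract

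$$t_c=\min\{w_c,\ r(a),\ -r(b)\}$$

from $r(a)$ and add it to $r(b)$. Otherwise let $t_c=0$. As before, a counter that ends nonzero has had the same sign throughout.

Let $x$ be the vector of final signs, $W=\sum_cw_c$ and $R=\sum_v|r(v)|$, where $v$ ranges over the variables. With the convention $y_{\bar v}=-y_v$, define

$$\ell_c(y)=(w_c-t_c)(\tfrac12+y_a)+(w_c+t_c)(\tfrac12+y_b).$$

Then $\sum_c\ell_c(y)=W+\sum_vr(v)y_v$. If $y$ is $\frac12$ on the true literals of an optimal assignment, then $\ell_c(y)$ is nonnegative, and equals $2w_c$ for satisfied clauses. So twice the optimum is at most $W+\frac12R$.

Now make each variable $v$ true independently with probability $\frac12(1+x_v)$. Then

$$4w_c\Pr[c\text{ is satisfied}]=w_c(1+x_a)(1+x_b)=\ell_c(x)+\big[\,t_c(x_a-x_b)+w_cx_ax_b\,\big].$$

If $t_c>0$ then $x_a\ge0\ge x_b$, so the bracket could be negative only if $x_ax_b=-1$. In that case the counters had opposite signs when $c$ was read, and neither reached zero. Hence $t_c=w_c$, and the bracket equals $w_c$. The expected satisfied weight is therefore at least $\frac14(W+R)$, which is at least half the optimum. This expectation is affine in each $x_v$, so the coins can be removed as in Theorem 3.2. ∎

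Finally, Halperin and Zwick observe that their algorithm can be implemented in RNC. Ours can be implemented in NC. Here we use one outside result: a maximal independent set of an undirected graph can be found in NC (Luby [Lub86]).

**Theorem 4.3** *Unweighted MAX DI-CUT has a $\frac12$-approximation algorithm in NC.*

**Proof:** Let $r_0(v)=d_{out}(v)-d_{in}(v)$, and give each vertex $v$ its own set of $|r_0(v)|$ slots. Form all triples consisting of an arc $(u,v)$ with $r_0(u)r_0(v)>0$, a slot of $u$ and a slot of $v$. There are at most $m^3$ triples. A maximal independent set of their intersection graph is a maximal family of disjoint triples. Let $M$ be the set of arcs in this family.

Suppose that step 2 of CANCEL reads $M$ first. By disjointness, every arc of $M$ changes its counters. By maximality, no later arc does. The final counters of this run can thus be computed in parallel by counting unused slots.

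The proof of (3.3) needs only pairwise independent coins, for which we use the standard construction. Label the vertices with distinct nonzero vectors of $GF(2)^k$, where $k=\lceil\log_2(n+1)\rceil$. The coin of a vertex is the inner product of its label with a uniform seed from $GF(2)^k$. Try all $2^k\le2n$ seeds in parallel and output the largest cut. ∎

## 5 Concluding remarks

One pass of cancellations among the degree imbalances yields both a cut of size at least $\frac14(m+R)$ and the upper bound $\frac12m+\frac14R$ on the optimum. The ratio in Theorem 3.1 is tight: on a directed cycle of even length all counters are zero, the expected cut size is $\frac14m$, and the optimum is $\frac12m$. The proof relies on each term of the objective involving only two variables, and does not replace double greedy for general submodular functions.
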